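\documentclass[a4paper]{article}
\usepackage[left=2.3cm,top=1.9cm,bottom=1in,right=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\TD}{\text{\rm TD}}
\newcommand{\E}{\mathbb E}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}

\begin{document}
\title{On Time Division and the Uncomputability of Capacity\\
for Four-Receiver Less Noisy Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that no algorithm, given a less noisy broadcast channel with four receivers and finite alphabets of arbitrary size, decides whether time division is optimal for it or approximates its capacity region to a prescribed accuracy. With three receivers a computable single-letter formula is known. We also show that if each receiver has a capacity achieving input distribution of full support, then optimality of time division has a single-letter characterization for any number of receivers.
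\end{abstract}

\section{Introduction}

Consider a discrete memoryless broadcast channel with input $X$ and outputs $Y_1,\dots,Y_m$, over which an independent private message is sent to each receiver. Let $C_k=\max_{p_X}I(X;Y_k)$, which we assume to be positive. Serving one receiver at a time achieves the \emph{time division} region
$$\mathcal R_\TD:=\Big\{(R_1,\dots,R_m):\ \sum_k \frac{R_k}{C_k}\le 1,\ R_k\geq 0\Big\}.$$
Beigi~\cite{Beigi} determined when this is the whole capacity region, for two receivers that both have a capacity achieving input distribution of full support. His criterion compares the functions $I(X;Y_k)/C_k$. His proof shows that, under this assumption, if any code beats time division then so does a standard single-letter scheme. We ask how far this principle extends.

The most favorable case should be the one in which the receivers are ordered. We write $Y\succeq Z$, and call $Y$ \emph{less noisy} than $Z$, if $I(U;Y)\ge I(U;Z)$ for all $p_{UX}$. A broadcast channel is less noisy if $Y_1\succeq\dots\succeq Y_m$. On such a channel superposition coding achieves the rates
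\begin{align}\label{eq:SC}
R_k\le I(U_k;Y_k|U_{k+1}),\qquad 1\le k\le m,
\end{align}
for every Markov chain $U_m-\dots-U_2-U_1=X$, where $U_{m+1}$ is constant. K\"orner and Marton~\cite{KM} proved that this gives the capacity region for $m=2$, and Nair and Wang~\cite{NW} proved it for $m=3$. Finding the region for $m\ge4$ is posed as an open problem in~\cite{NW} and~\cite[Chapter 5]{EGK}.

Our main result is that this problem has no computable answer. One cannot even tell whether anything is better than time division.

\begin{theorem}\label{thm:informal} (Informal)
Consider less noisy broadcast channels with four receivers, rational transition probabilities and finite alphabets of arbitrary size. No algorithm decides whether the capacity region of such a channel equals $\mathcal R_\TD$, and no algorithm approximates the capacity region to a prescribed accuracy. Both statements hold even for channels whose superposition coding region~\eqref{eq:SC} is exactly $\mathcal R_\TD$.
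\end{theorem}

Repeating the last receiver gives the same result for every $m\geq4$, and by~\cite{NW} four is the smallest number for which the region is uncomputable. The theorem excludes every formula that optimizes mutual informations over auxiliary variables with computable cardinality bounds. In particular, applying~\eqref{eq:SC} to blocks of a fixed length, or of any length computable from the channel, does not give the capacity region in general. The gains over time division in our construction are very small, and we make no claim about fixed alphabets.

Under Beigi's assumption the situation is different. In Section~\ref{sec:full} we show that time division is then optimal for $m$ receivers as soon as it is optimal for every two of them.

Superposition coding is known to be suboptimal for three receivers under the weaker more capable order~\cite{NX}. For two unordered receivers, Huang, Liu and Liu~\cite{HLL} showed that Marton's inner bound is not tight. Salek and Smith~\cite{SS} characterized the two-receiver region using auxiliary variables of unbounded size, and left its computability open. Undecidability or uncomputability has been shown for network coding~\cite{Li} and for Gaussian networks~\cite{GN}. None of these results concerns receivers in a less noisy chain.

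Our source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV}. We build a channel on which good codes must correlate the positions of a block along the edges of a graph, and on which this graph can be tested. The arrangement of the receivers in two similar pairs, separated by a step that is less noisy but not degraded, follows~\cite[Remark 2]{NW}. Mixtures of channels with the choice revealed to the receiver are used in~\cite{HLL} to adjust linear terms, and we use them for that purpose too.

\section{Sign channels}

Logarithms are natural. A \emph{sign} is a variable with values in $\{\pm1\}$. The divergence of a sign with mean $t$ from a uniform sign is
$$\varphi(t)=\tfrac{1+t}{2}\ln(1+t)+\tfrac{1-t}{2}\ln(1-t).$$
It satisfies $\varphi''(t)=1/(1-t^2)$ and $t^2/2\le\varphi(t)\le t^2\ln 2$.

To \emph{read} a function $f:\mathcal X\to[-1,1]$ at the input $x$ is to produce a sign with mean $f(x)$. All measures below are finitely supported signed measures on such functions. We write $[f]$ for the unit mass at $f$, $|\nu|$ for the total variation measure of $\nu$, and $\|\nu\|$ for its mass. Inequalities between measures are meant atom by atom.

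A measure $\nu\ge0$ with $\|\nu\|<1$ defines a channel. With probability $\nu(f)$ it outputs the name of $f$ together with a reading of $f$, and otherwise it outputs an erasure. For a distribution $p$ on $\mathcal X$ let $\bar f=\E_pf$, and for any measure $\nu$ let
$$D_\nu(p)=\sum_f\nu(f)\varphi(\bar f).$$
On the channel $\nu$ we have $I(U;Y)=\E D_\nu(p_{X|U})-D_\nu(p_X)$. Hence $\nu\succeq\nu'$ whenever $D_{\nu-\nu'}$ is convex, which is van Dijk's criterion~\cite{vD}. The basic example is that
\begin{align}\label{eq:becbsc}
D_{r^2[f]-[rf]}\ \text{ is convex for } 0<r<1.
\end{align}
This is the comparison of erasure and binary symmetric channels in~\cite{Nair}.

Now let $U,X_1,\dots,X_n$ be jointly distributed, and send the \emph{letters} $X_i$ through the channel $\nu$. Let $\cD(\nu|U)$ be the expected divergence of the output signs from uniform, given $U$ and the names of the functions read. If $U'$ is a function of $U$, then
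$$I(U;Y^n|U')=\cD(\nu|U)-\cD(\nu|U').$$
For a function $\Theta$ on distributions let
$$\langle\Theta\rangle_{U,\nu}=\sum_i\E\,\Theta\big(p_{X_i|U,Y_{-i}}\big),$$
where $Y_{-i}$ consists of the outputs at all positions other than $i$. Finally, for a joint law $P$ of finitely many letters, with marginals $P_i$, define the symmetric bilinear form
$$\cB_P(\lambda,\lambda')=\sum_{i\ne j}\sum_{f,f'}\lambda(f)\lambda'(f')\,I(Y_{f,i};Y_{f',j}),$$
where $Y_{f,i}$ is a reading of $f$ at $X_i$.

We collect the properties of these quantities. Part (b) is essentially~\cite[Lemma 1]{NW}, and the first identity in (c) is a form of the area theorem~\cite{MMRU}.

\begin{proposition}\label{prop:tools}
\begin{itemize}
\item[\rm(a)] If $\Theta$ is convex, then $\langle\Theta\rangle_{U,\nu}$ does not decrease when $U$ is refined or $\nu$ is increased.
\item[\rm(b)] If $\lambda\ge0$ and $\nu\succeq\nu'$, then $\langle D_\lambda\rangle_{U,\nu}\ge\langle D_\lambda\rangle_{U,\nu'}$.
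\item[\rm(c)] Let $\nu_h=\nu+h(\nu'-\nu)$ be a segment of channels and let $e_h=1-\|\nu_h\|$. Let $P$ be the conditional law of the erased letters given $U$ and the whole output of $\nu_h$. Then for every signed $\lambda$ and every $\Theta$,
\begin{gather*}
\frac{d}{dh}\cD(\nu_h|U)=\langle D_{\nu'-\nu}\rangle_{U,\nu_h},\qquad
\frac{d}{dh}\langle D_\lambda\rangle_{U,\nu_h}=e_h^{-2}\,\E\cB_P(\lambda,\nu'-\nu),\\
\E\sum_{i\text{ \rm erased}}\Theta(P_i)=e_h\langle\Theta\rangle_{U,\nu_h}.
\end{gather*}
In particular $\cD(\nu|U)=\int_0^1\langle D_\nu\rangle_{U,\tau\nu}\,d\tau$.
\item[\rm(d)] Suppose there is a graph of degree at most $s$ on the positions such that any two disjoint sets of letters with no edge between them are independent given $U$. If $P$ is the law of $X^n$ given $U$, then
$$\Big|\cD(\nu|U)-\sum_i\E D_\nu(P_i)-\frac12\E\cB_P(\nu,\nu)\Big|\le 2ns^3\|\nu\|^3.$$
\end{itemize}
\end{proposition}

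\begin{proof}
A smaller measure is simulated from a larger one by further erasures, so (a) is Jensen's inequality.

For (b), the contribution of $f$ and $i$ is $\ln2-H(Y_{f,i}|U,Y_{-i})$. Replace the outputs of $\nu'$ by those of $\nu$ one position at a time. The less noisy property, applied conditionally on $U$ and the remaining outputs, shows that no replacement increases this entropy.

For (c), let each position $j$ have its own measure $\nu^{(j)}$. By the chain rule, $\cD$ is $\E D_{\nu^{(j)}}(p_{X_j|U,Y_{-j}})$ plus a term that does not depend on $\nu^{(j)}$. This gives the first identity. For $j\ne i$, the $i$-th term of $\langle D_\lambda\rangle$ is affine in $\nu^{(j)}$. Its slope in the direction $[f']$ is $\sum_f\lambda(f)I(Y_{f,i};Y_{f',j}|U,Y_{-\{i,j\}})$. Positions $i$ and $j$ are both erased with probability $e_h^2$, independently of $(U,X^n,Y_{-\{i,j\}})$. This gives the second identity, and the same argument with one position gives the third.

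For (d), fix $U$ and the functions read. The divergence is the sum of the marginal divergences plus the total correlation of the signs. The latter is additive over the connected components of the unerased positions. On a component of size at most two it equals the sum of the pairwise mutual informations. On any other component both quantities lie between $0$ and $s$ times its size. A position belongs to such a component with probability at most $2s^2\|\nu\|^3$.
\end{proof}

For a finitely supported signed measure $\sigma$ on $(0,1)$, put
$$\sigma[f]=\sum_s\sigma(s)[sf],\qquad \varphi_\sigma(t)=\sum_s\sigma(s)\varphi(st).$$
Thus $D_{\sigma[f]}=\varphi_\sigma(\bar f)$, and $\varphi_\sigma$ is even and vanishes at $0$.

Suppose that $f(X_i)$ has mean $x$, that $f'(X_j)$ has mean $x'$, and that their covariance is $c$. A reading $y$ of $f'$ at $X_j$ moves the mean of $f(X_i)$ by $\xi=cy/(1+x'y)$, where $\xi=0$ if $|x'|=1$. Therefore
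\begin{align}\label{eq:jump}
\E\xi=0,\qquad \E|\xi|=|c|,\qquad \E\xi^2=\frac{c^2}{1-x'^2},
\end{align}
and the pair $(i,j)$ contributes the Jensen gap $\E\varphi_\sigma(x+\xi)-\varphi_\sigma(x)$ to $\cB_P(\sigma[f],[f'])$. The next proposition lets us prescribe the shape of $\varphi_\sigma$.

\begin{proposition}\label{prop:approx}
For every continuous even $\psi$ on $[-1,1]$ and every $\eta>0$ there is a $\sigma$ with rational atoms and weights such that $\psi<\varphi_\sigma''<\psi+\eta$. If $\psi$ and $\eta$ are computable, such a $\sigma$ can be found by search.
\end{proposition}

\begin{proof}
The second derivative of $\varphi(st)$ is $\sum_{j\ge0}s^{2j+2}t^{2j}$. Letting $s\to0$ shows, by induction on $j$, that every $t^{2j}$ lies in the uniformly closed span of these functions. Now apply the Weierstrass theorem to $\psi+\eta/2$.
\end{proof}

\section{Proof of the main result}

A \emph{system} consists of a finite set $A$ with an involution $\alpha\mapsto\alpha^*$, an integer $\ell\ge2$, and a nonempty family $\cQ$ of subsets of $A^{\le\ell}$, the set of words of length at most $\ell$. An \emph{action} assigns to each $\alpha\in A$ an arbitrary permutation $i\mapsto i\alpha$ of a common finite nonempty set. A point $i$ is \emph{accepted} if
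$$\Fix(i):=\{w\in A^{\le\ell}:\ iw=i\}\in\cQ.$$
The \emph{value} of the system is the supremum, over actions, of the fraction of accepted points. A \emph{solution} is an action in which every point is accepted and in which $i\alpha\alpha^*=i\ne i\alpha$ for all $i,\alpha$.

A \emph{subgroup test}~\cite{BCLV} is a finitely supported distribution on challenges. Each challenge accepts or rejects a subgroup of a finitely generated free group according to which words from a finite list it contains. A finite action of the free group is tested through the stabilizer of a uniformly random point. The reduction from tailored games to subgroup tests in~\cite{BCLV}, combined with the main theorem of~\cite{BCV}, gives the following.

\begin{theorem}[\cite{BCLV,BCV}]\label{thm:BCLV}
From a Turing machine one can compute a subgroup test with the following properties. If the machine halts, some finite action passes with probability $1$. If it does not, the supremum of the passing probability over finite actions is less than $1$.
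\end{theorem}

We turn such a test into a system. Replace each generator $g$ by a product $g'g''$ of two new generators. Let $A$ consist of the new generators and their formal inverses, with $*$ denoting inversion. Accept a point if it passes all challenges and is fixed by all the words $\alpha\alpha^*$. (If no set of words qualifies, the machine does not halt and there is nothing to do.)

A perfect action on $\Omega$ gives a solution on $\Omega\times\{0,1\}$: let $g'$ apply $g$ and flip the bit, and let $g''$ only flip the bit. Conversely, suppose that the fraction of rejected points tends to $0$ along some sequence of actions. Replacing each formal inverse by the true inverse changes $\Fix(i)$ for a vanishing fraction of points, so the test is passed with probability tending to $1$. Thus the system has a solution if the machine halts, and has value less than $1$ otherwise.

We can now state our result precisely.

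\begin{theorem}\label{thm:main}
From a system and a rational $\beta\in(0,1/16)$ one can compute a rational $\eta>0$ and a four-receiver less noisy broadcast channel, with finite alphabets, rational transition probabilities and $C_k>0$, such that the following hold.
\begin{itemize}
\item[\rm(i)] The superposition coding region~\eqref{eq:SC} equals $\mathcal R_\TD$.
\item[\rm(ii)] If the system has a solution, then some achievable rates satisfy $\sum_kR_k/C_k\ge1+\eta$.
\item[\rm(iii)] If the system has value less than $1$, and $\beta$ is small enough in terms of the system, then the capacity region equals $\mathcal R_\TD$.
\end{itemize}
\end{theorem}

To deduce Theorem~\ref{thm:informal}, suppose that an algorithm could distinguish the conclusion of (ii) from that of (iii). Run it in parallel for $\beta=1/17,1/18,\dots$. It reports (iii) for some $\beta$ exactly when the machine does not halt. Non-halting would then be recursively enumerable, which is false. An algorithm that approximates the capacity region in Hausdorff distance would make the same distinction, because the $C_k$ are computable.

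We first construct the channel, and then prove an inner and an outer bound for it.

\subsection*{The channel}

Let $d=|A|$ and $v=9/16$. For each $\alpha\in A$ and each list of signs $\mathbf j=(j_w)_{|w|<\ell}$, fix a set of rationals $\cH(\alpha,\mathbf j)=\{\pm h,\pm h'\}$ with $\frac12<h<\frac34<h'<1$. Choose these sets pairwise disjoint. Each of them supports a symmetric distribution with second moment $v$.

There are two \emph{idle} inputs, labelled by a sign $B$. An \emph{active} input consists of a set $Q\in\cQ$, signs $K,F,F'$ and $(J_w)_{|w|\le\ell}$, and for each $\alpha\in A$ two numbers
$$T^\alpha\in\cH\big(\alpha,(J_w)_{|w|<\ell}\big),\qquad Z^\alpha\in\cH\big(\alpha^*,(J_{\alpha w})_{|w|<\ell}\big).$$
We write $J$ for the sign indexed by the empty word, and put $S^\alpha=KZ^\alpha$. Every function of these coordinates is set to $0$ on idle inputs, and $B=0$ on active inputs. For a distribution on inputs, $\pi$ denotes the probability of being active. Let $\cF$ consist of the test functions
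$$T^\alpha,\quad Z^\alpha,\quad J,\quad T^\alpha T^{\alpha'}-v1_{\alpha=\alpha'},\quad Z^\alpha Z^{\alpha'}-v1_{\alpha=\alpha'},\quad \tfrac12\big(JJ_w-1_{w\in Q}\big),$$
and let $[\cF]=\sum_{f\in\cF}[f]$. In a measure, an omitted superscript is summed over. For example, $[rT]=\sum_\alpha[rT^\alpha]$. In a block of letters, a \emph{port} is a pair $u=(i,\alpha)$, and we write $T_u=T^\alpha(X_i)$, and likewise $Z_u$ and $S_u$.

The idea is as follows. Receivers 3 and 4 read $T$ often but weakly, while receivers 1 and 2 read it rarely but strongly. The difference between receivers 4 and 3 pays a reward when weak readings of other letters move the mean of $S_u$. The difference between receivers 2 and 1 charges for the corresponding movement under strong readings. The charge is quadratic for small moves and only linear for large ones. The net profit is largest when every $S_u$ is, up to sign, a copy of a single $T_{u'}$. These copies define permutations of the positions, and their absolute values carry the signs $J_w$ along those permutations.

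All parameters are rational. We choose $\gamma,r,a,\epsilon,\kappa$ in this order, each sufficiently small in terms of everything fixed before it. Constants in $O(\cdot)$ depend only on the system. Each requirement on the parameters is either an estimate with computable constants or a strict inequality between computable numbers, so the choices are effective.

\smallskip\noindent\emph{Step 1.} Take $\gamma$ small compared with $\beta^2$, and put
$$\Delta=\gamma^4,\qquad b=\frac{1+\Delta}{1-2\Delta},\qquad m_2=\frac{2d}{\Delta},\qquad \Gamma=d\Big(\frac{v^2}2-2\gamma v\Big).$$
Let $L$ be the constant, depending only on $d$ and $\gamma$, that is fixed in the proof of Proposition~\ref{prop:pair}. Take $\zeta\in(0,1/8)$ with $(1-8\zeta)\zeta^\zeta>1-\Delta/8$ and $2^\zeta<1+\Delta/16$. Define
$$\Phi_0(x)=2\gamma\big(\sqrt{\gamma^2+x^2}-\gamma\big),\qquad\text{so that}\qquad \tfrac12\Phi_0''(x)=(1+x^2/\gamma^2)^{-3/2}.$$
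By Proposition~\ref{prop:approx}, choose $\Phi=\varphi_{\sigma_1}$ with $\Phi_0''\le\Phi''\le(1+\Delta/8)\Phi_0''$ on $[-1,1]$.

\smallskip\noindent\emph{Step 2.} Choose $r$, and then $\Psi=\varphi_{\sigma_2}$ with
$$|t|^\zeta+r\le\tfrac12\Psi''(t)\le(1+\Delta/8)\big(|t|^\zeta+r\big).$$

\smallskip\noindent\emph{Step 3.} Choose $a$, and put
$$q=\frac{a^2}{v},\qquad N^\alpha=\frac{T^\alpha-qS^\alpha}{2},\qquad M=\frac{8}{(\gamma q)^2},\qquad m_4=\frac{2(1-\gamma^2)}{(rq)^2}.$$
The function $\Upsilon_0(t)=m_4\varphi(rt)-(1-\gamma^2)\Phi_0(t/q)$ is convex, since $\varphi''\ge1$ and $\Phi_0''\le2$. Choose $\Upsilon=\varphi_{\sigma_3}$ with $\Upsilon_0''\le\Upsilon''\le\Upsilon_0''+1$.

The ratio $r\varphi'(t)/\varphi'(rt)$ increases strictly from $1$ to $\infty$ on $(0,1)$. Indeed, both terms vanish at $0$ and the ratio of their derivatives increases. So for $\rho>b$ the function $\rho\varphi(rt)-br^2\varphi(t)$ has a unique maximizer on $[0,1]$, which depends continuously and monotonically on $\rho$. Choose $\rho\in(b,2)$ such that this maximizer lies in $(a-a^2,a+a^2)$.

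\smallskip\noindent\emph{Step 4.} Choose $\epsilon$. When it is small, the even function
$$g(t)=\rho\varphi(rt)-br^2\varphi(t)-\epsilon L\big(\Delta^{-1}\varphi_{|\sigma_2|}(t)+\Psi(t)\big)$$
attains its maximum $g^*\geq0$ at some $\hat a\in(a-a^2,a+a^2)$.

\smallskip\noindent\emph{Step 5.} Choose $\kappa$. Define
$$\Xi=\sigma_1[Z]+L\sigma_2[T]+L[J],\qquad
\Lambda=\frac d\Delta[F]+\frac\epsilon\Delta|\sigma_3|[T]+\epsilon M[N]+\chi[B],$$
and the nonnegative measures and weights
\begin{align*}
\lambda_4&=(\rho+\epsilon m_4)[rT]+\epsilon\big(\Delta^{-1}|\sigma_3|-\sigma_3\big)[T]+\chi[B], &\mu_4&=\rho+\epsilon m_4,\\
\lambda_3&=\rho[rT]+d[F]+\Lambda, &\mu_3&=\rho,\\
\lambda_2&=br^2[T]+L[rZ]+[J]+[K]+\epsilon\Delta^{-1}|\Xi|+\Lambda, &\mu_2&=1,\\
\lambda_1&=\lambda_2-\epsilon m_2[K]+\epsilon\,\Xi+\epsilon\kappa L[\cF]+\Lambda', &\mu_1&=1-\epsilon m_2.
\end{align*}
Receiver $k$ has the sign channel $\nu_k=\kappa\lambda_k/\mu_k$.

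It remains to specify $\Lambda'$ and $\chi$. Let $c_1$ be a rational that exceeds $D_{\lambda_1-\Lambda'}(\delta_x)$ for all active $x$ and all $\kappa\le1$, where $\delta_x$ is the point mass at $x$. Let $y$ range over the active inputs with the coordinate $F'$ omitted, and put $\Lambda'=\sum_y\chi_y[F'1_y]$. Choose the rationals $\chi_y\ge0$ so that
\begin{align}\label{eq:c1}
c_1-\epsilon\kappa r^2\gamma^2\le D_{\lambda_1}(\delta_x)\le c_1\qquad\text{for all active }x.
\end{align}
Put $c_0=c_1+d(g^*+\ln2)+\epsilon m_2\ln2$, and choose a rational $\chi$ with
\begin{align}\label{eq:chi}
\big|\chi\ln2-c_0-\epsilon\kappa r^2(\Gamma-\gamma\beta^2)\big|\le\epsilon\kappa r^2\gamma^2.
\end{align}
In particular $\chi\ln2>c_0$. The masses of the $\lambda_k$ stay bounded as $\kappa\to0$. We may therefore assume that every channel used below has mass at most $\gamma^2$.

\smallskip
We check the order of the receivers. Since $\rho\ge b$,
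\begin{align}\label{eq:nustar}
\nu_3,\ \nu_4\ \le\ \nu_*:=\kappa\big([rT]+(1-2\Delta)\Lambda\big).
\end{align}
Hence $\nu_2-\nu_3\ge\kappa(r^2[T]-[rT])$. Also $\nu_3-\nu_4\ge(\kappa\epsilon/\mu_4)\,\sigma_3[T]$, and
\begin{align}\label{eq:12}
\mu_1(\nu_1-\nu_2)=\kappa\big(\epsilon m_2(\lambda_2-[K])+\epsilon\,\Xi+\epsilon\kappa L[\cF]+\Lambda'\big).
\end{align}
By~\eqref{eq:becbsc} and the convexity of $\Phi,\Psi,\Upsilon$, we get $\nu_1\succeq\nu_2\succeq\nu_3\succeq\nu_4$. We also have $\nu_1\ge(1-\Delta)\nu_2$, because $\epsilon m_2\le\Delta$.

Both bounds start from the same identity. Let $U_5$ be constant, let $U_{k+1}$ be a function of $U_k$, and let $U_1$ determine $X^n$. Then
\begin{align}\label{eq:sum}
\Sigma:=\sum_{k=1}^4\mu_kI(U_k;Y_k^n|U_{k+1})=\kappa\sum_i\E D_{\lambda_1}(\delta_{X_i})+G_2+G_3+G_4-\mu_4\cD(\nu_4|U_5),
\end{align}
where $G_k=\mu_k\cD(\nu_k|U_k)-\mu_{k-1}\cD(\nu_{k-1}|U_k)$.

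\subsection*{The inner bound}

Suppose that the system has a solution on $\{1,\dots,n\}$. We construct $X^n$ and $U_k$ with
\begin{align}\label{eq:inner}
\Sigma/n\ge\kappa c_0+\epsilon\kappa^2r^2\big(\Gamma-O(\gamma^2)\big).
\end{align}
All estimates will be uniform in $n$.

Match the port $u=(i,\alpha)$ with $u^*=(i\alpha,\alpha^*)$, which belongs to a different letter. Draw independent uniform signs $\iota_i,K_i,F_i,F'_i$ for the positions and $V_u$ for the ports. Every letter is active, and $X_i$ has $Q=\Fix(i)$ and $J_w=\iota_{iw}$.

Given all these signs, treat the ports independently as follows. Draw a symmetric $\widetilde T_u\in\cH(\alpha,(\iota_{iw})_{|w|<\ell})$ with second moment $v$. Then draw $T_u\in\{\pm\widetilde T_u\}$ with conditional mean $(1-2\hat a)\widetilde T_u+\hat aV_u$. This is possible because $|\widetilde T_u|>1/2$. Finally put
$$S_u=V_uV_{u^*}\widetilde T_{u^*},\qquad Z_u=K_iS_u.$$
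These choices give valid inputs. Let
$$U_4=(V_uV_{u^*})_u,\qquad U_3=\big((V_u)_u,(F_i)_i\big),\qquad U_2=\big(U_3,(K_i)_i\big),\qquad U_1=(U_2,X^n).$$
Given any of $U_2,\dots,U_5$, the letter $X_i$ is a function of independent variables attached to the positions and edges within distance $\ell$ of $i$. So Proposition~\ref{prop:tools}(d) applies to~\eqref{eq:sum} with $s=O(1)$. Its error per letter is of order $\kappa^3$, which is negligible because $\kappa$ is chosen last.

\smallskip\noindent\emph{Terms involving one letter.} Given $U_5$ or $U_4$, the means of $T^\alpha,N^\alpha,F,B$ vanish, so there is no contribution. Given $U_3$, we have $\bar T^\alpha=\pm\hat a$, $\bar F=\pm1$ and $\bar Z^\alpha=\bar J=\bar K=0$. Thus
$$D_{\lambda_3-\lambda_2}=d(g^*+\ln2)+\epsilon Ld\,\Psi(\hat a).$$
Given $U_2$, these means are unchanged except that $\bar K=\pm1$, and every test function has mean $O(a)$. Thus
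$$D_{\lambda_2-\lambda_1}=\epsilon m_2\ln2-\epsilon Ld\,\Psi(\hat a)-O(\epsilon\kappa La^2).$$
Together with~\eqref{eq:c1}, these terms contribute at least $\kappa c_0-O(\epsilon\kappa^2r^2\gamma^2)$ per letter.

\smallskip\noindent\emph{Terms involving two letters.} Let $\cB_k=\frac1n\E\cB_P$, where $P$ is the law of $X^n$ given $U_k$. Two readings are independent when the functions read are uncorrelated, so we list the covariances between different letters.

Given $U_2$ or $U_3$, the only nonzero covariances among $T,S,J$ are
$$\cov(S_u,T_{u^*})=V_uV_{u^*}(1-2\hat a)v.$$
Given $U_4$ we also have $\cov(T_u,T_{u^*})=V_uV_{u^*}\hat a^2$. Without conditioning the $T_u$ are uncorrelated, so $U_5$ contributes nothing. The functions $K,F,B$ and $F'1_y$ are always uncorrelated with every function of another letter. Given $U_3$ the same holds for $Z^\alpha$, which is masked by $K$.

The contribution per letter is therefore $\kappa^2(E_2+E_3+E_4)$, where
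$$E_k=\frac{\cB_k(\lambda_k,\lambda_k)}{2\mu_k}-\frac{\cB_k(\lambda_{k-1},\lambda_{k-1})}{2\mu_{k-1}}.$$
We expand to first order in $\epsilon$. Below, $\simeq$ hides an error of at most $\epsilon+\kappa$ times a constant fixed before $\epsilon$. First,
$$E_4/\epsilon\simeq d\Big(\frac{m_4}2\varphi(r^2\hat a^2)-\Upsilon(r\hat a^2)-M\varphi\big(\tfrac r2(\hat a^2-(1-2\hat a)a^2)\big)\Big).$$
The first term in the parentheses is at least $\frac12(1-\gamma^2)r^2v^2(\hat a/a)^4$. The second is $O(r^4/\gamma^2+r^2a^4)$, because $\Phi_0(x)\ge x^2-x^4/(4\gamma^2)$. The third is $O(r^2a^2/\gamma^2)$. Hence $E_4/\epsilon\ge r^2(dv^2/2-O(\gamma^2))$.

Next, two signs whose means and covariance $c$ are $O(a)$ have mutual information $\frac12c^2(1+O(a))$. Since $b-1=O(\gamma^4)$,
$$E_3/\epsilon\simeq M\cB_3\big([N],[rT]-br^2[T]\big)=\frac{dr^2(1-2\hat a)^2v^2}{\gamma^2}\big(1-b+O(a)\big)\ge-O(r^2\gamma^2).$$

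Finally, with $\lambda=br^2[T]+L[rZ]$,
$$E_2/\epsilon\simeq-\frac{m_2}2\cB_2(\lambda,\lambda)-br^2\cB_2\big(\sigma_1[Z],[T]\big)-L^2\cB_2\big(\sigma_2[T],[rZ]\big).$$
Here $\cB_2(\lambda,\lambda)=O(Lr^4)$. By~\eqref{eq:jump} and $\Phi(x)\le2\gamma(1+\Delta)|x|$, the second form is at most $2\gamma vd(1+\Delta)$. The third is $O\big(r^2((\hat a+r)^\zeta+r)\big)$ by Step 2. Since $L,m_2,\zeta$ were fixed before $r$, we get $E_2/\epsilon\ge-r^2(2\gamma vd+O(\gamma^2))$. Adding the three estimates proves~\eqref{eq:inner}.

\subsection*{The outer bound}

Now let $X^n$ and the $U_k$ in~\eqref{eq:sum} be arbitrary, and let $\bar n$ be the expected number of active letters. For $\tau\in[0,1]$ define the channels
$$\nu^\tau=\tau\nu_*+\Delta\nu_2,\qquad \nu^\bullet=(1-\Delta)\nu_2.$$
We will move all rewards to the side information $(U_2,\nu^\tau)$ and compare them with the charge at $(U_2,\nu^\bullet)$.

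By Proposition~\ref{prop:tools}(b,c),
\begin{align}\label{eq:Gk}
G_k\le\kappa\int_0^1\langle D_{\lambda_k-\lambda_{k-1}}\rangle_{U_k,\tau\nu_k}\,d\tau.
\end{align}
We use this for $k=4$ and $k=3$. Since $0\le\Phi_0''\le2$ and $\Phi_0(0)=\Phi_0'(0)=0$, the function $\sqrt{\Phi_0}$ is $1$-Lipschitz on $\mathbb R$. Hence
$$(1-\gamma^2)\Phi_0(x)\le\Phi_0(x')+\gamma^{-2}(x-x')^2.$$
Moreover $\Upsilon\ge\Upsilon_0$, $\Phi\ge\Phi_0$ and $M\varphi(\bar N^\alpha)\ge\gamma^{-2}(\bar T^\alpha/q-\bar S^\alpha)^2$. It follows that
\begin{align}\label{eq:G4}
D_{\lambda_4-\lambda_3}\le\epsilon\sum_\alpha\Phi(\bar S^\alpha).
\end{align}
Next, $|\bar T^\alpha|\le\pi$ and $\rho r^2\le1$ give $g(\bar T^\alpha)\le\min\{g^*,\pi\ln2\}\le\pi g^*+(1-\pi)\pi\ln2$. Also $\varphi(\bar F)\le\pi^2\ln2$. Therefore
\begin{align}\label{eq:G3}
D_{\lambda_3-\lambda_2}\le d(g^*+\ln2)\pi+\epsilon L\sum_\alpha\Psi(\bar T^\alpha).
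\end{align}
The right sides of~\eqref{eq:G4} and~\eqref{eq:G3} are convex. After inserting them in~\eqref{eq:Gk}, we may replace $(U_k,\tau\nu_k)$ by $(U_2,\nu^\tau)$, by~\eqref{eq:nustar} and Proposition~\ref{prop:tools}(a). From now on all brackets are conditioned on $U_2$, and we omit it.

For $k=2$ we need a sharper estimate. Write
$$G_2=\epsilon m_2\cD(\nu_2|U_2)-\mu_1\big(\cD(\nu_1|U_2)-\cD(\nu_2|U_2)\big).$$
Apply Proposition~\ref{prop:tools}(c) on the segment from $0$ to $\nu_2$, and on the segment from $\nu_2$ to $\nu_1$ with~\eqref{eq:12}. Each channel on the second segment is less noisy than $\nu_2$, and as a measure it is at least $\nu^\bullet$. By part (b), the two occurrences of $\lambda_2-[K]$ have a nonpositive total. Using part (a) for $\Xi$, part (b) for $[\cF]$, and dropping $\Lambda'$, we get
\begin{align}\label{eq:G2}
\frac{G_2}{\kappa\epsilon}\le m_2\bar n\ln2-m_2\int_0^1\big\langle\pi\ln2-\varphi(\bar K)\big\rangle_{h\nu_2}\,dh-\langle D_\Xi\rangle_{\nu^\bullet}-\kappa L\langle D_{[\cF]}\rangle_{\nu_2}.
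\end{align}

The function $\pi-|\bar K|$ is concave and nonnegative, and $\pi\ln2-\varphi(\bar K)\ge\frac12(\pi-|\bar K|)$. Keeping only $h\le\Delta$, we see that $m_2$ times the integral in~\eqref{eq:G2} is at least $d\langle\pi-|\bar K|\rangle_{\nu^\tau}$ for every $\tau$. On the other hand, replacing $K$ by its more likely sign shows that $|\bar S^\alpha|\le|\bar Z^\alpha|+\pi-|\bar K|$. As $\Phi$ is even, convex and $1$-Lipschitz,
$$\Phi(\bar S^\alpha)\le\Phi(\bar Z^\alpha)+\pi-|\bar K|.$$
Adding our three bounds, we find that
\begin{align}\label{eq:outer}
\Sigma\le\kappa\big((n-\bar n)\chi\ln2+\bar nc_0\big)+\kappa\epsilon\int_0^1\Big(\langle D_\Xi\rangle_{\nu^\tau}-\langle D_\Xi\rangle_{\nu^\bullet}\Big)d\tau-\kappa^2\epsilon L\langle D_{[\cF]}\rangle_{\nu_2}.
\end{align}

We estimate the integrand by moving from $\nu^\bullet$ to $\nu^\tau$ along a segment. By the choice of $b$,
\begin{align}\label{eq:omega}
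\nu^\tau-\nu^\bullet\le\kappa\,\omega_\tau,\qquad \omega_\tau:=\tau[rT]-(1+\Delta)r^2[T]-\tfrac L2[rZ]-\tfrac12[J].
\end{align}
The derivative along the segment involves only pairs of letters. The next proposition bounds it for every joint law. It is the only place where the value of the system enters.

\begin{proposition}\label{prop:pair}
Suppose that the system has value less than $1$ and that $\beta$ is small enough in terms of the system. Let $P$ be any joint law of finitely many letters, and let $\pi_i$ be the probability that letter $i$ is active. Then for $\tau\in[0,1]$,
$$\cB_P(\Xi,\omega_\tau)\le r^2\Gamma_\tau\sum_i\pi_i+\frac L2\sum_iD_{[\cF]}(P_i),$$
where $\Gamma_\tau=d\big(v^2\max\{\tau,8\gamma\}-2\gamma v\big)-2\gamma\beta^2+O(\gamma^2)$.
\end{proposition}

\begin{proof}
Put $\theta=\gamma\Delta/8$, $\delta=\gamma^2\theta^2$, $\tau^+=\max\{\tau,8\gamma\}+21\gamma^2$ and $n_P=\sum_i\pi_i$. A \emph{pair} is an ordered pair $(u,u')$ of ports of different letters, and we write $c_{uu'}=\cov(Z_u,T_{u'})$. Define the penalty
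$$\Pi=\sum_i\sum_{f\in\cF}\big(\E f(X_i)\big)^2+\sum_{\text{pairs}}\big(\cov(Z_u,Z_{u'})^4+\cov(T_u,T_{u'})^4\big)+\sum_{i\ne j}\cov\big(J(X_i),J(X_j)\big)^4.$$

\smallskip\noindent\emph{1. Estimates for a single pair.} We claim that
\begin{align}\label{eq:single}
\frac1{r^2}\Big(\cB_P(\Xi,\omega_\tau)-\frac L2\sum_iD_{[\cF]}(P_i)\Big)\le\sum_{|c_{uu'}|\ge\theta}c_{uu'}^2\Big(\tau^+-\frac{2\gamma}{\max\{|c_{uu'}|,1/2\}}\Big)-\frac{L\Delta}2\Pi.
\end{align}
The form $\cB_P(\Xi,\omega_\tau)$ is a signed sum of Jensen gaps of the convex functions $\Phi,\Psi,\varphi$. We may discard any gap that enters with a minus sign.

Consider first $\Phi$ at $x=\E Z_u$, and let $c=c_{uu'}$. Let $\mathsf w$ and $\mathsf s$ be the gaps caused by reading $rT_{u'}$ and $T_{u'}$ respectively. They contribute $\tau\mathsf w-(1+\Delta)r^2\mathsf s$. The logarithm of $\psi=\Phi_0''/2$ is $(2/\gamma)$-Lipschitz, and the weak reading moves $x$ by at most $2r|c|$. So by~\eqref{eq:jump}, for small $r$,
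$$\mathsf w\le(1+\Delta/2)\,r^2\psi(x)c^2.$$
The first order Taylor remainder of $\Phi$ at $x$ for a move $\xi$ is at least $\psi(x)\int_0^{|\xi|}2(|\xi|-y)e^{-2y/\gamma}dy$. This bound is convex in $|\xi|$, so
$$\mathsf s\ge\psi(x)c^2e^{-2|c|/\gamma}.$$
Hence the contribution is nonpositive if $|c|<\theta$. If $|x|>\gamma$, then $\psi(x)\le2^{-3/2}$ and the contribution is at most $r^2c^2\tau/2\le r^2c^2(\tau^+-4\gamma)$.

If $|x|\le\gamma$, use $\Phi_0(y)\ge2\gamma|y|-2\gamma^2$ and $\Phi_0(x)\le\gamma^2$. Since $\Phi-\Phi_0$ is convex, these give $\mathsf s\ge2\gamma|c|-5\gamma^2$. The function $2\gamma/y-5\gamma^2/y^2$ decreases for $y\ge5\gamma$. For $|c|\le5\gamma$ the previous bound gives $\mathsf s\ge e^{-12}c^2\ge4\gamma c^2$. Thus, for all $c$,
$$\mathsf s\ge c^2\Big(\frac{2\gamma}{\max\{|c|,1/2\}}-20\gamma^2\Big).$$
This accounts for the sum in~\eqref{eq:single}. In addition $\psi\ge\gamma^3/3$ on $[-1,1]$, so reading $rZ_{u'}$ causes a gap of at least $\frac13\gamma^3r^2\cov(Z_u,Z_{u'})^2$.

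Consider next $\Psi$ at $t=\E T_u$. Now let $c=\cov(T_u,T_{u'})$ and $\varpi=\max\{|t|,|c|\}^\zeta+r$, and define $\mathsf w,\mathsf s$ as before. The weak reading stays in $[t-|c|,t+|c|]$, so $\mathsf w\le(1+\Delta/4)r^2\varpi c^2$.

For any $\xi$, the set of $y\in[0,1]$ with $|t+y\xi|<\zeta\max\{|t|,|\xi|\}$ has length at most $4\zeta$; it is empty if $|\xi|<|t|/2$. Hence the Taylor remainder $\xi^2\int_0^1(1-y)\Psi''(t+y\xi)\,dy$ is at least
$$(1-8\zeta)\zeta^\zeta\,\xi^2\big(\max\{|t|,|\xi|\}^\zeta+r\big).$$
This is convex in $|\xi|$, so $\mathsf s\ge(1-\Delta/8)\varpi c^2$. Therefore
$$\tau\mathsf w-(1+\Delta)r^2\mathsf s\le-\tfrac\Delta2r^2\varpi c^2\le-\tfrac\Delta2r^2c^4.$$

Finally, $\cB_P([J],\tau[rT]-r^2[T])\le0$ by~\eqref{eq:becbsc} and the symmetry of $\cB_P$. Two readings of $J$ have mutual information at least half the square of their covariance, and $\varphi(\bar f)\ge\bar f^2/2$. Every term of $\Pi$ is thus subtracted with a coefficient of at least $r^2L\Delta/2$. This proves~\eqref{eq:single}.

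\smallskip\noindent\emph{2. Bad letters.} Call a letter \emph{bad} if one of its test functions has mean exceeding $\delta$ in absolute value, or if it takes part in a covariance in $\Pi$ exceeding $\delta$ in absolute value. Call the other letters, and their ports, \emph{good}. There are at most $\delta^{-4}\Pi$ bad letters.

View the centered variables as vectors $z_u,t_u$ in $L^2(P)$. For sets of ports $\mathcal U,\mathcal U'$, the Cauchy--Schwarz inequality for $\sum_{\mathcal U}z_u^{\otimes4}$ and $\sum_{\mathcal U'}t_u^{\otimes4}$ reads
$$\Big(\sum_{\mathcal U\times\mathcal U'}\cov(Z_u,T_{u'})^4\Big)^2\le\sum_{\mathcal U\times\mathcal U}\cov(Z_u,Z_{u'})^4\sum_{\mathcal U'\times\mathcal U'}\cov(T_u,T_{u'})^4.$$
In each factor on the right, the terms within letter $i$ add up to at most $d^2\pi_i$. Take one set to be the bad ports and the other to be all ports, in both orders. Each summand in~\eqref{eq:single} is at most $2\theta^{-2}c_{uu'}^4$. So the pairs involving a bad letter contribute at most
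$$4\theta^{-2}\sqrt{(d^2\delta^{-4}+1)\,\Pi\,(d^2n_P+\Pi)}\le\gamma^2n_P+L_0\Pi.$$
By the arithmetic--geometric mean inequality, $L_0$ can be taken to be a rational computed from $d$ and $\gamma$. We fix $L=2L_0/\Delta$, so that the last term of~\eqref{eq:single} cancels $L_0\Pi$.

\smallskip\noindent\emph{3. Good letters.} Good ports satisfy $\E T_u^2,\E Z_u^2\le v\pi_i+\delta$. Two distinct good ports, even of the same letter, satisfy $|\cov(T_u,T_{u'})|\le2\delta$ and $|\cov(Z_u,Z_{u'})|\le2\delta$.

Fix a good port $u=(i,\alpha)$. Let $\mathcal U'$ be the set of good ports $u'$ of other letters with $|c_{uu'}|\ge\theta$, and put $s=\sum_{\mathcal U'}c_{uu'}^2$. Then $|\mathcal U'|\le s/\theta^2$, and
$$s^2=\cov\Big(Z_u,\sum_{\mathcal U'}c_{uu'}T_{u'}\Big)^2\le\var(Z_u)\big(v+2\delta|\mathcal U'|\big)s.$$
Hence $s\le v\var(Z_u)/(1-2\gamma^2)$. If $s>0$, then $\pi_i\ge\var(Z_u)\ge\theta^2$, so $\var(Z_u)\le(v+\gamma^2)\pi_i$. In all cases
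\begin{align}\label{eq:bessel}
\sum_{\mathcal U'}c_{uu'}^2\le\big(v^2+O(\gamma^2)\big)\pi_i.
\end{align}
The same holds with the roles of $Z$ and $T$ exchanged.

\smallskip\noindent\emph{4. Extracting an action.} Call a pair of good ports \emph{tight} if $|c_{uu'}|\ge v-\beta$. We claim that there are at most $(d-\beta)n_P$ tight pairs. Suppose otherwise, and let $\Omega\ne\emptyset$ be the set of letters that occur in tight pairs.

By~\eqref{eq:bessel}, every $i\in\Omega$ has $\pi_i\ge1-O(\beta)$. Also, a port is the first member of at most one tight pair and the second member of at most one. Since $n_P\ge(1-O(\beta))|\Omega|$, all but $O(\beta|\Omega|)$ ports of $\Omega$ are first members.

Let $u=(i,\alpha)$ and $u'=(j,\alpha')$ form a tight pair. With the appropriate sign,
$$\E\big(|Z_u|-|T_{u'}|\big)^2\le\E(Z_u\mp T_{u'})^2\le2(v+\delta)-2(v-\beta)+4\delta^2=O(\beta).$$
So with probability $1-O(\beta)$ both letters are active and $|Z_u|=|T_{u'}|$. The sets $\cH$ are symmetric and disjoint. For small $\beta$ we conclude that $\alpha'=\alpha^*$, and that with probability $1-O(\beta)$
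\begin{align}\label{eq:relay}
J_{\alpha w}(X_i)=J_w(X_j)\qquad\text{for all }|w|<\ell.
\end{align}
For each $\alpha$, the tight pairs thus define a partial injection $i\mapsto j$ on $\Omega$. Extend it to a permutation $i\mapsto i\alpha$.

For all but an $O(\beta)$ fraction of the points $i\in\Omega$, every walk of length at most $\ell$ from $i$ uses only tight pairs. Fix such an $i$. By~\eqref{eq:relay}, $J_w(X_i)=J(X_{iw})$ with probability $1-O(\beta)$ for every $|w|\le\ell$. For distinct good letters the variables $J$ have means and covariance at most $\delta$ in absolute value. Therefore
$$\E\,J(X_i)J_w(X_i)=1_{iw=i}+O(\beta).$$
The last test function in $\cF$ now gives $P(X_i\text{ active},\ w\in Q)=1_{iw=i}+O(\beta)$ for every $w$. For small $\beta$ it follows that $Q=\Fix(i)$ with positive probability. Since $Q\in\cQ$, the point $i$ is accepted. The value of the system is therefore at least $1-O(\beta)$. This is false for small $\beta$, and the claim follows.

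\smallskip\noindent\emph{5. Summation.} Good pairs have $|c_{uu'}|\le v+\delta$, and $v-\beta\ge1/2$. So the summand of a good pair in~\eqref{eq:single} is at most
$$c_{uu'}^2\Big(\tau^+-\frac{2\gamma}{v-\beta}\Big)+1_{\text{tight}}\Big(\frac{2\gamma v\beta}{v-\beta}+O(\gamma^2)\Big).$$
The first parenthesis is nonnegative. By~\eqref{eq:bessel} and part 4, the sum over good pairs is at most $n_P$ times
$$dv^2\Big(\tau^+-\frac{2\gamma}{v-\beta}\Big)+(d-\beta)\frac{2\gamma v\beta}{v-\beta}+O(\gamma^2)\le d(v^2\tau^+-2\gamma v)-2\gamma\beta^2+O(\gamma^2).$$
Together with parts 1 and 2, this proves the proposition.
\end{proof}

Assume the hypotheses of Proposition~\ref{prop:pair}, and apply Proposition~\ref{prop:tools}(c) on the segment $\nu_h$ from $\nu^\bullet$ to $\nu^\tau$. Since $D_\Xi$ is convex, $\cB_P(\Xi,\cdot)$ is nonnegative on nonnegative measures. So~\eqref{eq:omega} gives
$$\langle D_\Xi\rangle_{\nu^\tau}-\langle D_\Xi\rangle_{\nu^\bullet}
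\le\kappa\int_0^1e_h^{-2}\,\E\cB_P(\Xi,\omega_\tau)\,dh
\le\kappa\int_0^1e_h^{-1}\Big(r^2\Gamma_\tau\bar n+\frac L2\langle D_{[\cF]}\rangle_{\nu_h}\Big)dh.$$
Here $e_h^{-1}=1+O(\gamma^2)\le2$. By~\eqref{eq:omega} and~\eqref{eq:becbsc}, receiver 2 is less noisy than every channel on the segment. By Proposition~\ref{prop:tools}(b), the last term of~\eqref{eq:outer} therefore absorbs the terms with $[\cF]$. Since $\int_0^1\Gamma_\tau\,d\tau=\Gamma-2\gamma\beta^2+O(\gamma^2)$, we obtain from~\eqref{eq:chi} that
\begin{align}\label{eq:final}
\Sigma\le\kappa(n-\bar n)\chi\ln2+\kappa\bar n\Big(c_0+\epsilon\kappa r^2\big(\Gamma-2\gamma\beta^2+O(\gamma^2)\big)\Big)\le n\kappa\chi\ln2.
\end{align}

\subsection*{Conclusion of the proof}

For $n=1$ there are no other letters, so the integral in~\eqref{eq:outer} vanishes. Thus, for every system, all rates in~\eqref{eq:SC} satisfy $\sum_k\mu_kR_k\le\kappa\chi\ln2$. In particular $\mu_kC_k\le\kappa\chi\ln2$. The uniform distribution on the idle inputs attains this bound, so
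$$\mu_kC_k=\kappa\chi\ln2,\qquad k=1,\dots,4.$$
Superposition coding includes time division, and (i) follows.

For (ii), note that the $n$-fold product channel is less noisy, by the replacement argument of Proposition~\ref{prop:tools}(b). Superposition coding on it achieves $R_k=\frac1nI(U_k;Y_k^n|U_{k+1})$. By~\eqref{eq:inner} and~\eqref{eq:chi}, these rates satisfy
$$\sum_k\mu_kR_k\ge\kappa\chi\ln2+\tfrac12\epsilon\kappa^2r^2\gamma\beta^2.$$
So (ii) holds with $\eta=\epsilon\kappa r^2\gamma\beta^2/(2\chi)$.

For (iii), take any reliable sequence of codes, and let $U_k$ consist of the messages of receivers $k,\dots,4$. Fano's inequality gives $n\sum_k\mu_kR_k\le\Sigma+o(n)$. Then~\eqref{eq:final} gives $\sum_kR_k/C_k\le1$. This completes the proof of Theorem~\ref{thm:main}.

\section{The full support assumption}\label{sec:full}

In the channels of Theorem~\ref{thm:main}(ii), time division is optimal for every three receivers, by (i) and~\cite{NW}, but it is not optimal for all four. We show that Beigi's assumption rules this out. No less noisy order is assumed in this section.

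\begin{theorem}
Suppose that each of the $m$ receivers has positive capacity and a capacity achieving input distribution of full support. Then the following are equivalent.
\begin{itemize}
\item[\rm(a)] The capacity region equals $\mathcal R_\TD$.
\item[\rm(b)] Time division is optimal for every pair of receivers.
\item[\rm(c)] The receivers can be numbered so that $C_1\ge\dots\ge C_m$ and
$$\frac{I(X;Y_1)}{C_1}\le\dots\le\frac{I(X;Y_m)}{C_m}\qquad\text{for all }p_X.$$
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). For $m=2$, the equivalence of (a) and (c) is the main theorem of~\cite{Beigi}. (The condition printed there as $C_1<C_2$ should read $C_1>C_2$, as in its proof.) So (b) implies (c): sort the receivers by capacity, and break ties by the more capable order.

Assume (c), and let $r_k$ be the optimal output distribution of receiver $k$. Full support implies that $D(p_{Y_k|x}\|r_k)=C_k$ for every $x$, and hence that
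$$d_k(p_X):=D(p_{Y_k}\|r_k)=C_k-I(X;Y_k);$$
see~\cite[Section 2]{Beigi}. Thus (c) says that $d_{k+1}\le t\,d_k$, where $t=C_{k+1}/C_k\le1$.

We extend this inequality to $d_k^{(n)}(p_{X^n})=D(p_{Y_k^n}\|r_k^{\otimes n})$ by the telescoping that underlies the Csisz\'ar sum identity. Let $p_i$ be the law of $X_i$ given the outputs of receiver $k+1$ before time $i$ and those of receiver $k$ after time $i$. Exchanging the outputs one at a time gives
$$d_k^{(n)}-d_{k+1}^{(n)}=\sum_i\E\big(d_k(p_i)-d_{k+1}(p_i)\big).$$
The chain rule and convexity give $d_{k+1}^{(n)}\le\sum_i\E d_{k+1}(p_i)$. Therefore
$$t\,d_k^{(n)}-d_{k+1}^{(n)}=t\big(d_k^{(n)}-d_{k+1}^{(n)}\big)-(1-t)d_{k+1}^{(n)}\ge\sum_i\E\big(t\,d_k(p_i)-d_{k+1}(p_i)\big)\ge0.$$

Given a code, let $U_k$ consist of the messages of receivers $k,\dots,m$. Put $a_k=\E d_k^{(n)}(p_{X^n|U_k})/C_k$ and $a_{m+1}=0$. The inequality just proved gives $I(U_k;Y_k^n|U_{k+1})/C_k\le a_k-a_{k+1}$. The sum over $k$ is thus at most $a_1=n$, and (a) follows from Fano's inequality.
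\end{proof}

\begin{thebibliography}{99}

\bibitem{Beigi} S. Beigi, On the optimality of time division for broadcast channels, arXiv:1605.08874, 2016.

\bibitem{KM} J. K\"orner and K. Marton, Comparison of two noisy channels, in \emph{Topics in Information Theory} (Keszthely, 1975), North-Holland, 1977, pp.~411--423.

\bibitem{NW} C. Nair and Z. V. Wang, The capacity region of a class of broadcast channels with a sequence of less noisy receivers, arXiv:1001.1799, 2010.

\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.

\bibitem{NX} C. Nair and L. Xia, On three-receiver more capable channels, in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{HLL} M. Huang, Y. Liu and Y. Liu, Sub-optimality of Marton's inner bound for the two-receiver broadcast channel, arXiv:2608.19869, 2026.

\bibitem{SS} F. Salek and G. Smith, A single-letter characterization of the broadcast channel capacity region, arXiv:2612.20853, 2026.

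\bibitem{Li} C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, \emph{IEEE Trans. Inf. Theory} 69, 2023.

\bibitem{GN} The uncomputability of Gaussian network capacity, arXiv:2612.51166.

\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, The Aldous--Lyons conjecture I: Subgroup tests, arXiv:2408.00110.

\bibitem{BCV} L. Bowen, M. Chapman and T. Vidick, The Aldous--Lyons conjecture II: Undecidability, arXiv:2501.00173.

\bibitem{vD} M. van Dijk, On a special class of broadcast channels with confidential messages, \emph{IEEE Trans. Inf. Theory} 43, 1997.

\bibitem{Nair} C. Nair, Capacity regions of two new classes of two-receiver broadcast channels, \emph{IEEE Trans. Inf. Theory} 56, 2010.

\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson and R. Urbanke, The generalized area theorem and some of its consequences, \emph{IEEE Trans. Inf. Theory} 55, 2009.

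\end{thebibliography}

\end{document}
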